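\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{{\cal O}}
\newcommand{\mA}{{\bf A}}
\newcommand{\mB}{{\bf B}}
\newcommand{\mH}{{\bf H}}
\newcommand{\mI}{{\bf I}}
\newcommand{\mJ}{{\bf J}}
\newcommand{\mM}{{\bf M}}
\newcommand{\mO}{{\bf O}}
\newcommand{\mP}{{\bf P}}
\newcommand{\mU}{{\bf U}}
\newcommand{\mV}{{\bf V}}
\newcommand{\mW}{{\bf W}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{Optimal Sublinear-Time Stochastic Heavy Ball Method\\ for Dense Linear Systems}
\author{Claude}
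\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the time needed to compute a linear functional of the solution of a dense $d\times d$ linear system with fixed condition number and accuracy. It is $d^{2-1/k}$, where $k$ is the number of optimally tuned heavy ball iterations that reach this accuracy. The upper bound is attained by one run of a stochastic heavy ball method that reads a vanishing fraction of the matrix. In each fixed direction, the run follows the accelerated rate of its expected iterates. We assume no sparsity, incoherence, low rank or preprocessing. The lower bound holds for all adaptive randomized algorithms. The same arguments give the exact exponent for continuous functions of a symmetric matrix.
\end{abstract}

\section{Introduction}
We consider the following problem. Given a consistent linear system $\mA x=b$ with $\mA\in\R^{m\times d}$, and a unit vector $c\in\R^d$, find a number $\hat v$ such that
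\begin{equation}\label{eq:problem}
|\hat v-c^\top x_*|\le \eps\|x_*\|\quad\text{with probability at least } 2/3,\qquad\text{where } x_*:=\mA^\dagger b .
\end{equation}
For example, $c^\top x_*$ may be one unknown of the system, or the prediction of an interpolating linear model at a test point. Our only assumption is that the nonzero eigenvalues of $\mA^\top\mA$ lie in $[1/\kappa,1]$ for a known $\kappa>1$. The vectors $b$ and $c$ are given, and $\mA$ is an array that is read one entry at a time. Reading an entry, an arithmetic operation and drawing a uniform random number each take unit time. Norms are Euclidean or spectral, and $r:=\min\{m,d\}$.

Loizou and Richt\'arik \cite{LR} analyzed the stochastic heavy ball method (SHB) on consistent systems and proved two linear rates. The mean square error $\Exp[\|x_k-x_*\|^2]$ decays at a non-accelerated rate (``L2 convergence''). The error of the expected iterate, $\|\Exp[x_k-x_*]\|^2$, decays at the accelerated rate of Polyak \cite{polyak} (``L1 convergence''). The second result holds however cheap the stochastic gradients are, but it concerns a vector that the method never computes. Later work showed that with small batches and constant parameters the acceleration does not in general carry over to the mean square error \cite{kidambi,paquette,morwani}.

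We ask what the accelerated rate of the expected iterates is worth computationally. It turns out to determine the complexity of \eqref{eq:problem}.

\subsection{Contributions}
Starting from $x_{-1}=x_0=0$, we run
\begin{equation}\label{eq:SHB}
\boxed{x_{t+1}=x_t-\omega_t\,\mA^\top\mH_t(\mA x_t-b)+\beta_t(x_t-x_{t-1})}
\end{equation}
As in \cite{LR}, the step uses the gradient of a least-squares function in a random pseudo-norm. Here $\mH_t$ is a sparse nonnegative diagonal matrix with conditional mean $\mI$. Unlike in \cite{LR}, its law depends on the current iterate.

Let $T_k$ be the Chebyshev polynomial of the first kind, and put
\[
\eps_k:=\frac{1}{T_k\big(\frac{\kappa+1}{\kappa-1}\big)}=\frac{2q^k}{1+q^{2k}},\qquad q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
This is the worst-case relative error of $k$ optimally tuned deterministic heavy ball steps. Fix $\kappa$ and an accuracy $\eps$ with $\eps_k<\eps<\eps_{k-1}$, and let $m=d\to\infty$.

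\begin{itemize}
\item \emph{Sublinear time.} One run of \eqref{eq:SHB} solves \eqref{eq:problem} in time $\cO(d^{2-1/k}\log^2 d)$, without using $c$ until the end. With one more logarithmic factor we obtain a vector $\hat x$ with $\|\hat x-x_*\|_\infty\le\eps\|x_*\|$ (Theorem~\ref{thm:upper}, Corollary~\ref{cor:time}).
\item \emph{Optimality.} Every algorithm for \eqref{eq:problem} reads $\Omega(d^{2-1/k}/\log^2 d)$ entries, with the same $k$ (Theorem~\ref{thm:lower}).
\item \emph{Other targets.} The exponent is $2-1/(k-1)$ for one prescribed coordinate, and $2$ for accuracy in the Euclidean norm (Corollary~\ref{cor:complexity}). For $c^\top\varphi(\mA)b$ with symmetric $\mA$ it is $2-1/\lceil D/2\rceil$, where $D$ is the approximate degree of $\varphi$ (Theorem~\ref{thm:functions}).
\end{itemize}

For instance, if the singular values of $\mA$ lie in $[1/2,1]$, then $\eps_2=9/41$ and $\eps_3=27/365$. Accuracy $\eps=0.1$ therefore costs $d^{5/3}$, up to logarithms.

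\subsection{Related Work}
\emph{Stochastic momentum.} Minibatch heavy ball methods accelerate in norm when the batches are large enough \cite{BCW,garg}. Corollary~\ref{cor:complexity}(iii) shows that guarantees in norm cannot give worst-case time $o(d^2)$.

\emph{Sublinear solvers.} The solvers we know of rely on structure in $\mA$. Examples are diagonal dominance \cite{AKP}, contraction in $\ell_1$ \cite{WW}, sparse rows \cite{GLG}, and small Frobenius norm together with a sampling data structure \cite{chia}. Problem \eqref{eq:problem} is a classical counterpart of the quantum linear system problem \cite{HHL}. For sparse matrices, Montanaro and Shao \cite{MS} proved classical lower bounds that are exponential in the approximate degree, with a gap in the exponent. To our knowledge, the exponent for dense matrices had not been determined.

\emph{Random designs.} Kong and Valiant \cite{KV} estimate the unexplained variance of a linear model from about $d^{1-1/k}$ random samples, using polynomials of degree $k$, and prove lower bounds by moment matching. Their rows are independent samples from a distribution. Our matrix is arbitrary and our queries are adaptive.

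\emph{Techniques we build on.} Bravyi, Gosset, Grier and Schaeffer \cite{BGGS} simulate quantum query algorithms by repeated importance sampling of a vector, and our variance recursion is of the same type. Applying their idea to each product with $\mA$ or $\mA^\top$ would give the exponent $2-1/(2k-1)$. We reach $2-1/k$ by sampling the residual $\mA x-b$ without computing it. For this we combine the inner product estimator of \cite{CHW} with an exactly unbiased form of precision sampling \cite{AKO}.

Our lower bound starts from the $k$-fold Forrelation problem \cite{AA}. It uses Tal's moment argument \cite{tal} and the Fourier bound of Sherstov, Storozhenko and Wu \cite{SSW}; see also \cite{BS}. Embedding a product of orthogonal matrices in a linear system goes back to \cite{HHL}, and the use of tridiagonal matrices dual to polynomial approximation appears in \cite{MS}. The instances in \cite{tal,SSW,BS} have correlation $2^{-\Theta(k)}$, which is too small to locate the thresholds $\eps_k$. We replace their signs by hidden signed permutations. This raises the correlation to nearly $1$, and it makes each informative entry cost order $d$ queries to find.

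\section{Convergence and Complexity Results}
This section contains the statements. All proofs are in Section~\ref{sec:proofs}.

\subsection{Sampled gradient: small variance in every direction}
Fix $x\in\R^d$ and an integer $1\le\tau\le m$. Write $\rho:=\mA x-b$. A \emph{probe} of row $i$ draws a column $j$ with probability $x_j^2/\|x\|^2$ and returns $\mA_{ij}\|x\|^2/x_j-b_i$. If $x=0$, it returns $-b_i$. Put
\[
\theta:=\frac{\|x\|^2+\|b\|^2}{\tau},\qquad L:=\lceil\log_2(m/\tau)\rceil,
\]
and let $\nu$ be the least odd integer exceeding $32\log(2m)$. Independently for each row $i$, carry out the following steps at levels $l=0,\dots,L-1$.
\begin{enumerate}
\item Let $\hat\rho$ be the median of $\nu$ averages, each of $4\cdot2^l\tau$ fresh probes of row $i$.
\item If $|\hat\rho|>2\sqrt{\theta/2^l}$, set $w_i=2^l$ and stop.
\item Otherwise toss a fair coin. On tails, set $w_i=0$ and stop.
\end{enumerate}
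A row that never stops gets $w_i=2^L$. The \emph{sampled gradient} is $g(x):=\mA^\top\mH(\mA x-b)$ with $\mH:=\diag(w)$. It is computed exactly by reading the rows with $w_i>0$. If $\theta=0$, we simply return $0$.

\begin{lem}\label{lem:gradient}
For every $\mA$ with $\|\mA\|\le1$ and all $x,b$,
\[
\Exp[g(x)]=\mA^\top(\mA x-b),\qquad \Cov(g(x))\preceq 19\,\frac{\|x\|^2+\|b\|^2}{\tau}\,\mA^\top\mA .
\]
The expected time to compute $g(x)$ is $\cO\big(\tau(d+m\log^2(2m))\big)$.
\end{lem}

From now on, SHB means \eqref{eq:SHB} with $\mH_t$ drawn afresh by this procedure at $x_t$.

\subsection{Directional convergence: accelerated rate in sublinear time}
The Chebyshev parameters \cite{GV} are
\begin{equation}\label{eq:cheb}
\beta_0=0,\qquad \beta_t=\frac{\eps_{t+1}}{\eps_{t-1}}\quad(t\ge1),\qquad \omega_t=\frac{2\kappa}{\kappa+1}(1+\beta_t).
\end{equation}
They converge to Polyak's constant parameters.

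\begin{thm}\label{thm:upper}
Let $1\le\tau\le r$, $0\le\beta_t\le1$ and $0\le\omega_t\le2(1+\beta_t)$. For all $k\ge1$, the iterates of SHB satisfy
\begin{equation}\label{eq:cov}
\Cov(x_k)\preceq\frac5r\left(\frac{313\,r}{\tau}\right)^k\|x_*\|^2\,\mI .
\end{equation}
With the parameters \eqref{eq:cheb} we also have $\|\Exp[x_k-x_*]\|\le\eps_k\|x_*\|$. Hence, for every unit vector $c$,
\[
\Exp\big[(c^\top(x_k-x_*))^2\big]\le\left(\eps_k^2+\frac5r\Big(\frac{313\,r}{\tau}\Big)^k\right)\|x_*\|^2 .
\]
\end{thm}

\begin{cor}\label{cor:time}
Let $k\ge1$, $0<\eta\le1$ and $\eps=\eps_k+\eta$. One run of SHB solves \eqref{eq:problem} in time
\[
\cO\big(k\,\eta^{-2/k}\,r^{1-1/k}\,(d+m\log^2(2m))\big),
\]
with an absolute implied constant. The coordinatewise median $\hat x$ of $\cO(\log(2d))$ runs satisfies $\|\hat x-x_*\|_\infty\le\eps\|x_*\|$ with probability at least $2/3$.
\end{cor}

\begin{rem}
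The bound \eqref{eq:cov} allows the total variance to be of order $r\|x_*\|^2$ while every single direction is accurate. It also covers constant stepsize and momentum. In that case only the bias changes.
\end{rem}

\begin{rem}
Momentum acts on the exponent of the running time. For large $\kappa$ and small $\eps$ it gives $k\approx\frac12\sqrt\kappa\log(2/\eps)$. With a constant stepsize and no momentum, the bias requires $k\approx\frac12\kappa\log(1/\eps)$. The gain over reading all of $\mA$ is asymptotic, and we have not optimized the constants.
\end{rem}

\subsection{Lower bound: the exponent is optimal}
\begin{thm}\label{thm:lower}
Fix $\kappa>1$, $k\ge1$ and $0<\eps<\eps_{k-1}$. There is $c_0>0$ such that, for all large $d$, every randomized algorithm that solves \eqref{eq:problem} for all invertible $d\times d$ matrices satisfying our assumption reads at least
\[
c_0\,d^{2-1/k}/\log^2 d
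\]
entries of $\mA$ in the worst case. This holds for adaptive algorithms with unlimited computation, and for one fixed pair $b,c$.
\end{thm}

Below, ``complexity $\tilde\Theta(d^a)$'' means that time $\cO(d^a\log^2d)$ suffices and that $\Omega(d^a/\log^2d)$ entries must be read. The constants do not depend on $d$.

\begin{cor}\label{cor:complexity}
Let $m=d$, and fix $\kappa>1$ and $\eps_k<\eps<\eps_{k-1}$.
\begin{itemize}
\item[(i)] Problem \eqref{eq:problem} has complexity $\tilde\Theta(d^{2-1/k})$.
\item[(ii)] If $k\ge2$ and $c$ is restricted to coordinate vectors, the complexity is $\tilde\Theta(d^{2-1/(k-1)})$.
\item[(iii)] Finding $\hat x$ with $\|\hat x-x_*\|\le\eps\|x_*\|$ with probability $2/3$ requires $\Omega(d^2)$ entries.
\end{itemize}
\end{cor}

\begin{rem}
Parts (i) and (iii) show that the two modes of convergence in \cite{LR} lead to problems of polynomially different complexity. For all coordinates at once, our bounds place the exponent between $2-1/(k-1)$ and $2-1/k$. We do not close this gap, and we do not settle the boundary values $\eps=\eps_k$.
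\end{rem}

\subsection{Matrix functions: exponent from the approximate degree}
Let $\varphi$ be a continuous real function on a nondegenerate closed interval $K\subseteq[-1,1]$. Let $E_D$ be the error of its best uniform approximation on $K$ by polynomials of degree at most $D$.

\begin{thm}\label{thm:functions}
Fix $D\ge1$ and $E_D<\eps<E_{D-1}$. Consider estimating $c^\top\varphi(\mA)b$ to within $\eps$, with probability at least $2/3$, for unit vectors $b,c$ and symmetric $\mA\in\R^{d\times d}$ with spectrum in $K$. This problem has complexity
\[
\tilde\Theta\big(d^{\,2-1/\lceil D/2\rceil}\big).
\]
\end{thm}

\begin{rem}
The choice $\varphi(\lambda)=1/\lambda$ settles positive definite systems, with the error measured relative to $\|b\|$. The theorem also covers the matrix exponential, square root and logarithm.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:gradient}}
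Assume $\theta>0$. Give row $i$ the running weight $2^l$ when it enters level $l$. Each level either freezes this weight, or doubles it or sets it to zero with equal probabilities. The weight is thus a martingale, so $\Exp[w_i]=1$ and $g(x)$ is unbiased.

A probe has mean $\rho_i$ and variance at most $\|\mA_{i:}\|^2\|x\|^2\le\tau\theta$. By Chebyshev's inequality, an average at level $l$ is within $\sqrt{\theta/2^l}$ of $\rho_i$ with probability at least $3/4$. By Hoeffding's inequality, the median misses this accuracy with probability at most $e^{-\nu/8}\le(2m)^{-4}$. Let $B_i$ be the event that this happens at some level reached by row $i$. Then $\Prob(B_i)\le(2m)^{-3}$. Note also that $\|\rho\|^2\le2\tau\theta\le2m\theta$ and $w_i\le2m$.

\emph{Variance.} Outside $B_i$, if $w_i=2^{l+1}$ with $l\ge0$, then $|\hat\rho|\le2\sqrt{\theta/2^l}$ at level $l$. Hence $\rho_i^2\le9\theta/2^l=18\theta/w_i$. So $\rho_i^2w_i(w_i-1)\le18\theta w_i$ outside $B_i$, and
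\[
\rho_i^2\Var(w_i)=\rho_i^2\,\Exp[w_i(w_i-1)]\le18\theta+2m\theta\,(2m)^2(2m)^{-3}=19\theta .
\]
The weights are independent, so $\Cov(g(x))=\sum_i\rho_i^2\Var(w_i)\mA_{i:}^\top\mA_{i:}\preceq19\theta\mA^\top\mA$.

\emph{Time.} Outside $B_i$, if $w_i=2^l$ with $l<L$, then $\rho_i^2>\theta/w_i$. Since $2^L\ge m/\tau$,
\[
1_{\{w_i>0\}}\le w_i\big(\rho_i^2/\theta+\tau/m\big)+1_{B_i}.
\]
Summing over $i$, the expected number of rows read in full is at most $3\tau+1$. A row reaches level $l$ with probability at most $2^{-l}$, so the expected number of probes is at most $4\tau\nu Lm$. Each probe takes constant time once an alias table for $x$ has been built in time $\cO(d)$. \qed

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:time}}
The case $x_*=0$ is trivial, so by scaling take $\|x_*\|=1$. Then $\|b\|\le1$. Put $\delta_t:=x_t-x_*$ and $\xi_t:=g(x_t)-\mA^\top\mA\delta_t$. We have
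\[
\delta_{t+1}=\big((1+\beta_t)\mI-\omega_t\mA^\top\mA\big)\delta_t-\beta_t\delta_{t-1}-\omega_t\xi_t .
\]
The matrix in brackets has norm at most $2$, and $\beta_t\le1$. Therefore $\|\Exp[\delta_t]\|\le3^t$ and
\[
x_k-\Exp[x_k]=-\sum_{t<k}\omega_t\Phi_{k,t}\,\xi_t,\qquad\|\Phi_{k,t}\|\le3^{k-1-t},
\]
with deterministic matrices $\Phi_{k,t}$.

Let $V_t:=\|\Cov(x_t)\|$ and $Y_t:=\Exp[\|x_t\|^2]+\|b\|^2$. All iterates lie in ${\rm Range}(\mA^\top)$, which has dimension at most $r$. Thus
\[
Y_t\le(1+3^t)^2+1+rV_t\le5\cdot9^t+rV_t .
\]
The $\xi_t$ are martingale differences and $\omega_t\le4$. Lemma~\ref{lem:gradient} gives
\[
rV_k\le a\sum_{t<k}9^{k-1-t}Y_t,\qquad a:=304\,r/\tau .
\]
We have $Y_0\le5$. If $Y_t\le5(9+a)^t$ for all $t<k$, summing the geometric series gives $rV_k\le5((9+a)^k-9^k)$, and hence $Y_k\le5(9+a)^k$. By induction both bounds hold for all $k$. Since $9+a\le313\,r/\tau$, this proves \eqref{eq:cov}.

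Under \eqref{eq:cheb}, the three-term recurrence for $T_t$ shows that $\Exp[\delta_t]=-p_t(\mA^\top\mA)x_*$, where
\begin{equation}\label{eq:pt}
p_t(\lambda):=\eps_t\,T_t\Big(\frac{\kappa+1-2\kappa\lambda}{\kappa-1}\Big),\qquad p_t(0)=1 .
\end{equation}
Now $|p_t|\le\eps_t$ on $[1/\kappa,1]$ and $x_*\in{\rm Range}(\mA^\top)$. This proves the bias bound, and the theorem follows.

For the corollary, use \eqref{eq:cheb} and take $\tau=\lceil313\,r\,(50/(\eta^2r))^{1/k}\rceil$. If $\tau>r$, exact gradients ($\mH_t=\mI$) already meet the time bound. Otherwise $V_k\le\eta^2/10$, so $\hat v=c^\top x_k$ has error at most $\eps_k+\eta$ with probability at least $0.9$. Stopping the run at ten times the bound on its expected time leaves success probability at least $0.8$. The claim about medians follows from Hoeffding's inequality and a union bound over coordinates. \qed

\medskip
We record a variant for later use.

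\begin{lem}\label{lem:powers}
Let $m=d$, $\|\mA\|\le1$, $\|v\|=1$ and $j\ge1$. Then $j$ sampled gradients give an unbiased estimate of $(\mA^\top\mA)^jv$, or of $(\mA^\top\mA)^{j-1}\mA^\top v$, with covariance at most $d^{-1}(20d/\tau)^j\mI$.
\end{lem}
\begin{proof}
With right-hand side $0$, the sampled gradient at $x$ estimates $\mA^\top\mA x$. With right-hand side $-v$, the sampled gradient at $0$ estimates $\mA^\top v$. Compose these estimators, and let $V_t$ be the norm of the covariance after $t$ steps. Lemma~\ref{lem:gradient} gives $V_{t+1}\le V_t+19(1+dV_t)/\tau$. Hence $1+dV_j\le(1+19d/\tau)^j\le(20d/\tau)^j$.
\end{proof}

\subsection{A hard product of signed permutations}
The lower bounds rest on the following proposition.

\begin{prop}\label{prop:chain}
Fix $k\ge1$ and $\eta>0$. There are an integer $s$ and a constant $c_1>0$ such that the following holds for all large $n$, with $N=ns$. There exist an orthogonal $\mM\in\R^{N\times N}$, a unit vector $u\in\R^N$, and two laws $\Prob_+,\Prob_-$ on $k$-tuples $(\mP_1,\dots,\mP_k)$ of $N\times N$ signed permutation matrices, with these properties.
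\begin{itemize}
\item[(a)] The product $\mU:=\mP_k\mM\mP_{k-1}\cdots\mM\mP_1$ satisfies $\Prob_\sigma(\sigma\,u^\top\mU u\ge1-\eta)\ge0.99$ for $\sigma=\pm1$.
\item[(b)] For any algorithm reading at most $c_1n^{2-1/k}/\log^2n$ entries of the $\mP_j$, the acceptance probabilities under $\Prob_+$ and $\Prob_-$ differ by at most $0.04$.
\end{itemize}
\end{prop}

We need four lemmas. The first says that nonzero blocks are expensive to find.

\begin{lem}\label{lem:hits}
Let $\pi$ be a uniform permutation of $[n]$. Consider the block matrix whose block $(\pi(i),i)$ is a fixed matrix $R_i$ for each $i$, with all other blocks zero. Let $1\le h\le n$. A deterministic adaptive algorithm reading $Q$ entries touches at least $h$ of the blocks $(\pi(i),i)$ with probability at most $(e^2Q/(hn))^h$.
\end{lem}
\begin{proof}
Fix the times at which the first $h$ such blocks are first touched. These times determine all answers up to the last of them, and hence the $h$ blocks. A uniform permutation contains $h$ given distinct pairs with probability at most $(n-h)!/n!\le(e/n)^h$. There are at most $\binom Qh\le(eQ/h)^h$ choices of times.
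\end{proof}

Next we use the main theorem of \cite{SSW}. It states that there is an absolute constant $C_0$ such that, if $F:\{-1,1\}^M\to\{0,1\}$ is computed by a decision tree of depth $\Delta$, then for all $\ell\ge1$
\begin{equation}\label{eq:SSW}
\sum_{|S|=\ell}|\hat F(S)|\le C_0^\ell\sqrt{\binom\Delta\ell(1+\log M)^{\ell-1}} .
\end{equation}
We extend it to a finite alphabet $G$ with $|G|\ge2$. Let $\chi_0=1,\chi_1,\dots,\chi_{|G|-1}$ be a real orthonormal basis for the uniform measure on $G$. For a multi-index $\alpha$, put $\chi_\alpha(R):=\prod_i\chi_{\alpha_i}(R_i)$, and let $|\alpha|$ be the number of its nonzero entries. Expand $F=\sum_\alpha\hat F(\alpha)\chi_\alpha$.

\begin{lem}\label{lem:fourier}
If $F:G^M\to\{0,1\}$ is computed by a tree reading at most $\Delta$ symbols, then $\sum_{|\alpha|=\ell}|\hat F(\alpha)|$ is at most $|G|^{3\ell/2}$ times the right side of \eqref{eq:SSW}.
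\end{lem}
\begin{proof}
Fix $a\in\{1,\dots,|G|-1\}^M$. Since $|\chi_{a_i}|\le|G|^{1/2}$, we can draw independent symbols $R_i^{\pm1}$ with densities $1\pm|G|^{-1/2}\chi_{a_i}$. For each draw, the map $y\mapsto F(R_1^{y_1},\dots,R_M^{y_M})$ is a Boolean decision tree of depth at most $\Delta$. Its average over the draws has Fourier coefficient $|G|^{-|S|/2}\hat F(a_S)$ at $S$, where $a_S$ equals $a$ on $S$ and $0$ elsewhere. By convexity, this average obeys \eqref{eq:SSW}. Finally, average over uniform $a$. Each $\alpha$ with $|\alpha|=\ell$ occurs among the $a_S$ with probability $(|G|-1)^{-\ell}$.
\end{proof}

The remaining two lemmas are standard, and are used as in \cite{tal}.

\begin{lem}\label{lem:flat}
For $n\ge9$ there is an orthogonal $\mO\in\R^{n\times n}$ such that, for every $\ell\ge1$, each submatrix with at most $\ell$ rows and at most $\ell$ columns has norm at most $\gamma_\ell:=\min\{1,\sqrt{48\,\ell\log n/n}\}$.
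\end{lem}
\begin{proof}
It suffices to treat $\ell\times\ell$ submatrices with $\ell\le n$. For Haar distributed $\mO$ and fixed unit vectors $v,v'$ we have $\Prob(|v^\top\mO v'|>t)\le2e^{-nt^2/2}$. The norm of an $\ell\times\ell$ matrix is at most twice the maximum of its bilinear form over two $1/4$-nets of size at most $9^\ell$. With $t^2=12\ell\log n/n$, the total failure probability is at most $\sum_{\ell\ge1}2(9n)^{2\ell}n^{-6\ell}<1$.
\end{proof}

\begin{lem}\label{lem:hermite}
Let $X,X'$ be jointly Gaussian vectors, each standard, with $\|\Exp[XX'^\top]\|\le\gamma\le1$. Let $\Psi(X)$ and $\Psi'(X')$ have unit second moments, and suppose their Hermite expansions contain only degrees at least $p$ and at least $p'$, respectively. Then $|\Exp[\Psi(X)\Psi'(X')]|\le\gamma^{\max\{p,p'\}}$.
\end{lem}
\begin{proof}
Rotations preserve Hermite degree, so we may assume that the cross-covariance is diagonal with entries $\varsigma_i\in[0,\gamma]$. We pad with independent coordinates if the dimensions differ. Normalized Hermite polynomials of $X$ and $X'$ with multi-indices $\alpha,\alpha'$ then have inner product $1_{\{\alpha=\alpha'\}}\prod_i\varsigma_i^{\alpha_i}$. The claim follows from the Cauchy--Schwarz inequality.
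\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
\emph{Step 1: construction.} Let $G$ be the group of $s\times s$ signed permutation matrices. Suppose the entries of $y\in\R^s$ have distinct nonzero absolute values, and let $y^\downarrow$ list these values in decreasing order. Let $\Gamma(y)\in G$ be the unique element with $y=\Gamma(y)y^\downarrow$. For standard Gaussian $y$, the element $\Gamma(y)$ is uniform on $G$. For such $y$ put
\[
\mu:=\Exp[y^\downarrow],\qquad \zeta^2:=\tfrac1s\,\Exp[\|y^\downarrow-\mu\|^2],\qquad\text{so that}\qquad\|\mu\|^2=s(1-\zeta^2).
\]
The number $2\zeta^2$ is the expected squared $2$-Wasserstein distance between two independent empirical measures of $s$ half-normal samples. It tends to $0$ as $s\to\infty$, by the law of large numbers and uniform integrability. Fix $s$ so large that $k\zeta\sqrt{2/(1-\zeta^2)}\le\eta/100$.

Write a vector $z\in\R^N$ as $n$ blocks $z(i)\in\R^s$. Put $\bar u:=(\mu,\dots,\mu)$, $u:=\bar u/\|\bar u\|$ and $\mM:=\mO\otimes\mI_s$, with $\mO$ from Lemma~\ref{lem:flat}. Under $\Prob_\sigma$, draw uniform permutations $\pi_1,\dots,\pi_k$ of $[n]$ and standard Gaussian vectors $z_1,\dots,z_{k-1}\in\R^N$, all independent. Set
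\[
y_0:=\bar u,\qquad y_j:=\mM z_j\quad(1\le j<k),\qquad z_k:=\sigma\bar u .
\]
The only nonzero blocks of $\mP_j$ are the blocks $(\pi_j(i),i)$, which equal
\[
R_{j,i}:=\Gamma\big(z_j(\pi_j(i))\big)\,\Gamma\big(y_{j-1}(i)\big)^{-1}.
\]
Note that $\Gamma(\pm\mu)=\pm\mI$. Let $\Prob_0$ be the law under which the $R_{j,i}$ are instead independent, uniform on $G$, and independent of the permutations.

\emph{Step 2: proof of (a).} Block $\pi_j(i)$ of $\mP_jy_{j-1}-z_j$ has norm $\|y_{j-1}(i)^\downarrow-z_j(\pi_j(i))^\downarrow\|$. The two sorted vectors are independent and have mean $\mu$. Hence $\Exp[\|\mP_jy_{j-1}-z_j\|^2]\le2\zeta^2N$. All factors of $\mU$ are orthogonal, so telescoping gives
\[
\|\mU\bar u-\sigma\bar u\|\le\sum_{j=1}^k\|\mP_jy_{j-1}-z_j\| .
\]
Thus $\Exp[\|\mU u-\sigma u\|]\le\eta/100$, and Markov's inequality gives (a).

\emph{Step 3: moments.} Let $k\ge2$, and condition on $\pi=(\pi_1,\dots,\pi_k)$. We claim that for $|\alpha|=\ell\ge1$,
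\begin{equation}\label{eq:moment}
\big|\Exp_\sigma[\chi_\alpha(R)\mid\pi]\big|\le|G|^\ell\,\gamma_\ell^{(1-1/k)\ell}.
\end{equation}
Let $S_j:=\{i:\alpha_{j,i}\ne0\}$ and $\ell_j:=|S_j|$. For $a\ge1$, the function $(g,g')\mapsto\chi_a(gg'^{-1})$ on $G^2$ has unit second moment and has mean zero in each argument. It is therefore a combination of products $\chi_{a'}(g)\chi_{a''}(g')$ with $a',a''\ge1$, whose coefficients have absolute sum at most $|G|$. For $j=1$ and $j=k$ one argument is constant, and the same holds with functions of the other argument alone.

Expand each factor of $\chi_\alpha(R)$ in this way. The resulting coefficients have absolute sum at most $|G|^\ell$. By independence of the $z_j$, the expectation of each term has the form
\[
\prod_{j=1}^{k-1}\Exp[\Psi_j(z_j)\Psi'_j(y_j)].
\]
Here $\Psi_j$ is a product of functions with mean zero and unit variance, one for each block of $z_j$ indexed by $\pi_j(S_j)$. It thus has unit second moment and Hermite degrees at least $\ell_j$. Likewise $\Psi'_j$ depends on the blocks of $y_j$ indexed by $S_{j+1}$, and has unit second moment and degrees at least $\ell_{j+1}$. The cross-covariance of these two sets of blocks is a submatrix of $\mO$ tensored with $\mI_s$, so its norm is at most $\gamma_\ell$. By Lemma~\ref{lem:hermite}, the $j$th factor is at most $\gamma_\ell^{\max\{\ell_j,\ell_{j+1}\}}$ in absolute value.

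Let $j_0$ minimize $\ell_j$. Using $\ell_j$ for $j<j_0$ and $\ell_{j+1}$ for $j\ge j_0$, we get
\[
\sum_{j<k}\max\{\ell_j,\ell_{j+1}\}\ge\ell-\ell_{j_0}\ge(1-1/k)\ell .
\]
This proves \eqref{eq:moment}.

\emph{Step 4: trees that read few symbols.} Let $k\ge 2$, and let $F:G^{kn}\to\{0,1\}$ be computed by a tree reading at most $\Delta$ of the symbols $R_{j,i}$. Combine Lemma~\ref{lem:fourier}, \eqref{eq:moment} and $\binom\Delta\ell\le(e\Delta/\ell)^\ell$. For some $C=C(k,s)$ we obtain
\[
\big|\Exp_\sigma[F\mid\pi]-\Exp_0[F\mid\pi]\big|
\le\sum_{\ell\ge1}\left(\frac{C\Delta\log n}{\ell}\Big(\frac{\ell\log n}{n}\Big)^{1-1/k}\right)^{\ell/2}
\le\sum_{\ell\ge1}\left(\frac{C\Delta\log^2n}{n^{1-1/k}}\right)^{\ell/2}.
\]
Put $h:=\lceil c_2n^{1-1/k}/\log^2n\rceil$. If $c_2=c_2(k,s)>0$ is small enough, the difference is at most $0.01$ whenever $\Delta\le k(h-1)$. For $k=1$ this conclusion is trivial, because $h=1$ for large $n$.

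\emph{Step 5: proof of (b).} By averaging over its coins, we may take the algorithm to be deterministic. Suppose it reads $Q\le hn/(100e^2k)$ entries. Abort it as soon as a query touches the $h$th distinct nonzero block of some $\mP_j$, before that query is answered.

For fixed $\pi$, the events ``abort'' and ``accept without abort'' are computed by trees reading at most $k(h-1)$ symbols. By Step 4, the probability of either event under $\Prob_\sigma$ is within $0.01$ of its probability under $\Prob_0$.

Under $\Prob_0$, apply Lemma~\ref{lem:hits} to each $\pi_j$, conditionally on all symbols and the other permutations. This gives $\Prob_0(\text{abort})\le k(100k)^{-h}\le0.01$, and so $\Prob_\sigma(\text{abort})\le0.02$. The acceptance probabilities of the original algorithm under $\Prob_+$ and $\Prob_-$ thus differ by at most $0.04$. We may take $c_1=c_2/(100e^2k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
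We first build a small system whose last unknown is as large as the Chebyshev bound permits.

\begin{lem}\label{lem:bidiag}
There is a lower bidiagonal $\mB\in\R^{k\times k}$ such that $\mB^\top\mB$ has spectrum in $[1/\kappa,1]$ and $e_k^\top\mB^{-1}e_1=\eps_{k-1}\|\mB^{-1}e_1\|$.
\end{lem}
\begin{proof}
For $k=1$ take $\mB=1$. Otherwise let $\lambda_0<\dots<\lambda_{k-1}$ be the points of $[1/\kappa,1]$ at which the polynomial \eqref{eq:pt} satisfies $p_{k-1}(\lambda_j)=(-1)^j\eps_{k-1}$. Lagrange interpolation gives
\[
p(0)=\sum_j(-1)^ja_jp(\lambda_j)\quad\text{for }\deg p\le k-1,\qquad a_j:=\prod_{i\ne j}\frac{\lambda_i}{|\lambda_i-\lambda_j|}.
\]
Taking $p=p_{k-1}$ shows that $\eps_{k-1}\sum_ja_j=1$. Define unit vectors by $v_j:=\sqrt{\eps_{k-1}a_j}$ and $v'_j:=(-1)^jv_j$, and let $\Lambda:=\diag(\lambda_j)$. Then $v^\top v'=\eps_{k-1}$, and $v$ is orthogonal to $\Lambda v',\dots,\Lambda^{k-1}v'$.

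The vectors $\Lambda v',\dots,\Lambda^kv'$ are linearly independent. Orthonormalize them in this order. The last basis vector is $\pm v$, and we choose the sign $+$. In this basis $\Lambda$ becomes a tridiagonal matrix $\mJ$, and $\mJ^{-1}e_1$ represents a positive multiple of $v'$.

Cholesky factorization in reverse order gives $\mJ=\mB^\top\mB$, where $\mB$ is lower bidiagonal with positive diagonal. Since $\mB^\top e_1=\mB_{11}e_1$, we have $\mB^{-1}e_1=\mB_{11}\mJ^{-1}e_1$. Therefore $e_k^\top\mB^{-1}e_1/\|\mB^{-1}e_1\|=v^\top v'=\eps_{k-1}$.
\end{proof}

Choose $\eta>0$ with $\eps<(1-\eta)\eps_{k-1}$, and apply Proposition~\ref{prop:chain} with $n=\lfloor d/(ks)\rfloor$. Let
\[
\mA:=\begin{pmatrix}
\mB_{11}\mP_1^\top\\
\mB_{21}\mM&\mB_{22}\mP_2^\top\\
&\ddots&\ddots\\
&&\mB_{k,k-1}\mM&\mB_{kk}\mP_k^\top
\end{pmatrix},\qquad b:=e_1\otimes u,\qquad c:=e_k\otimes u .
\]
To reach dimension $d$, pad $\mA$ with an identity block and $b,c$ with zeros. We ignore the padding below.

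Put $\mV_1:=\mI$, $\mU_j:=\mP_j\mV_j$ and $\mV_{j+1}:=\mM\mU_j$, so that $\mU_k=\mU$. Comparing blocks shows that
\[
\mA=\diag(\mV_1,\dots,\mV_k)\,(\mB\otimes\mI)\,\diag(\mU_1,\dots,\mU_k)^\top .
\]
Hence $\mA$ has the singular values of $\mB$, and $x_*=\diag(\mU_1,\dots,\mU_k)\big((\mB^{-1}e_1)\otimes u\big)$. By Lemma~\ref{lem:bidiag},
\[
c^\top x_*=\eps_{k-1}\|x_*\|\;u^\top\mU u .
\]
On the event in Proposition~\ref{prop:chain}(a), any $\hat v$ within $\eps\|x_*\|$ of $c^\top x_*$ has sign $\sigma$. An algorithm for \eqref{eq:problem} therefore has $\Prob_+(\hat v>0)\ge0.66$ and $\Prob_-(\hat v>0)\le0.34$. Each entry of $\mA$ is either fixed or a fixed multiple of one entry of some $\mP_j$. By Proposition~\ref{prop:chain}(b), the algorithm reads more than $c_1n^{2-1/k}/\log^2n$ entries. \qed

\subsection{Proof of Corollary~\ref{cor:complexity}}
Part (i) combines Corollary~\ref{cor:time} and Theorem~\ref{thm:lower}.

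For the upper bound in (ii), let $\psi(\lambda):=(1-p_k(\lambda))/\lambda$, which has degree $k-1$. The number
\[
e_i^\top\big(\mI-p_k(\mA^\top\mA)\big)x_*=(\mA e_i)^\top\psi(\mA\mA^\top)b
\]
is within $\eps_k\|x_*\|$ of $e_i^\top x_*$. Read the column $\mA e_i$, which has norm at most $1$. Estimate each $(\mA\mA^\top)^jb$ with $1\le j\le k-1$ by Lemma~\ref{lem:powers}, applied to $\mA^\top$. Take $\tau=\lceil Cd^{1-1/(k-1)}\rceil$ with $C$ large. By Chebyshev's inequality, with probability at least $0.9$ the resulting error is at most $(\eps-\eps_k)\|b\|\le(\eps-\eps_k)\|x_*\|$. Truncate the running time as before.

For the lower bound in (ii), apply Proposition~\ref{prop:chain} with $k-1$ in place of $k$, and let $\mU$ be the resulting product. Use the $k\times k$ block matrix above with two changes. Replace the last $\mM$ by $\mI$, and replace $\mP_k$ by a fixed orthogonal matrix that maps $u$ to $e_1$. For the coordinate vector $c=e_k\otimes e_1$ we again get $c^\top x_*=\eps_{k-1}\|x_*\|u^\top\mU u$. The rest of the proof is unchanged.

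For (iii), let $\mA$ be a uniform signed permutation matrix and $b=(1,\dots,1)^\top$. Then $x_*$ is the vector of column signs. We may take the algorithm to be deterministic. Let $h=\lceil(1-\eps^2)d/10\rceil$. By Lemma~\ref{lem:hits}, an algorithm reading at most $hd/(100e^2)$ entries sees fewer than $h$ signs with probability at least $0.99$. Given what it has seen, the other signs are independent and uniform. So on this event $v=\hat x/\|\hat x\|$ satisfies
\[
\Exp[(v^\top x_*)^2\mid\text{entries read}]\le h .
\]
Success requires $\hat x\ne0$ and $(v^\top x_*)^2\ge(1-\eps^2)d$. By Markov's inequality it has probability at most $0.11+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:functions}}
Let $k=\lceil D/2\rceil$.

\emph{Upper bound.} Replace $\varphi$ by its best approximation of degree $D$, whose coefficients do not depend on $d$. Since $\mA$ is symmetric, Lemma~\ref{lem:powers} estimates each $c^\top\mA^jb$ with $1\le j\le D$ from $\lceil j/2\rceil\le k$ sampled gradients. Take $\tau=\lceil Cd^{1-1/k}\rceil$ with $C$ large. The total sampling error is then at most $\eps-E_D$ with probability at least $0.9$. Truncate the running time as before.

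\emph{Lower bound.} By the alternation theorem, there are points $\lambda_0<\dots<\lambda_D$ in $K$ at which the error of the best approximation of degree $D-1$ has absolute value $E_{D-1}$ and alternates in sign. Let $a_j$ be proportional to $\prod_{i\ne j}|\lambda_i-\lambda_j|^{-1}$, with $\sum_ja_j=1$. Put $v_j:=\sqrt{a_j}$, $v'_j:=(-1)^jv_j$ and $\Lambda:=\diag(\lambda_j)$.

The functional $p\mapsto v^\top p(\Lambda)v'$ is a multiple of the divided difference of order $D$. It vanishes when $\deg p<D$, and so $|v^\top\varphi(\Lambda)v'|=E_{D-1}$. Orthonormalize $v',\Lambda v',\dots,\Lambda^Dv'$. The first basis vector is $v'$ and the last is $\pm v$. This gives a symmetric tridiagonal $\mJ$ with spectrum in $K$ and $|\varphi(\mJ)_{D+1,1}|=E_{D-1}$.

Apply Proposition~\ref{prop:chain} with $\eps<(1-\eta)E_{D-1}$ and $n=\lfloor d/((D+1)s)\rfloor$. Let $\mW_1,\dots,\mW_D$ be the list $\mP_1,\mM,\mP_2,\dots,\mM,\mP_k$, followed by $\mI$ if $D$ is even. Let $\mA$ be the symmetric block tridiagonal matrix with diagonal blocks $\mJ_{jj}\mI$ and subdiagonal blocks $\mJ_{j+1,j}\mW_j$. Then $\mA$ is the conjugate of $\mJ\otimes\mI$ by the orthogonal matrix $\diag(\mI,\mW_1,\mW_2\mW_1,\dots,\mU)$. For $b=e_1\otimes u$ and $c=e_{D+1}\otimes u$ we get
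\[
c^\top\varphi(\mA)b=\varphi(\mJ)_{D+1,1}\;u^\top\mU u .
\]
Pad $\mA$ with $\lambda_0\mI$ and $b,c$ with zeros. On the event in Proposition~\ref{prop:chain}(a), an $\eps$-accurate estimate reveals $\sigma$. Proposition~\ref{prop:chain}(b) completes the proof. \qed

\end{document}
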